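# Non-Gaussianity Explains the Disentanglement Window in β-VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentanglement scores of the β-VAE first rise and then fall as β grows. Vu, Wan and Wei (2026) explained the fall in a linear-Gaussian model with learned decoder covariance, which collapses for every β > 1. We derive both the rise and the fall from the same objective. The data are an arbitrary invertible linear mixture of independent factors. The decoder mean is any measurable function, and the encoder is any factorized posterior that is unimodal relative to the prior.

For every β > 1, we prove that **every global minimizer is exactly disentangled**: each informative latent depends on one true factor, and no factor appears in two latents. Each factor is retained up to its own threshold, which is given by a rate–distortion formula and exceeds 1 exactly when the factor is non-Gaussian. Recovery is stable under small optimization error and small perturbations of the data, uniformly in the latent dimension and the mixing matrix. Stability fails at β = 1. We also show that exact recovery can be destroyed by restricting to Gaussian encoders, or by adding the $L_2$ penalty of the λβ-VAE.

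## 1. Introduction

The β-VAE was introduced on the premise that a KL weight above one makes latent coordinates align with generative factors (Higgins et al., 2017). In experiments this happens only over an intermediate range of β. A theory of this range must explain why the true factors are preferred inside it, and why the preference is lost at both ends.

Vu et al. (2026) studied the upper end. In their model the data are Gaussian, the encoder and decoder are linear, and the decoder covariance is a learned full matrix. They proved that the latent channel collapses whenever β > 1. Their model therefore contains no range in which β > 1 helps. They name non-Gaussian extensions as an open direction, and note that preventing collapse does not itself identify the factors.

Their theorem suggests where to look. A learned covariance can model Gaussian structure without using the latents, and for β > 1 it is strictly cheaper to do so. Only non-Gaussian structure can then repay its KL cost. The objective is also unchanged, up to a constant, by invertible linear maps of the data, so it cannot favor principal components. We show that it selects the independent components, even when the decoder is unrestricted.

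### Summary of Contributions

- **Exact Disentanglement.** For every β > 1 we determine all global minimizers and prove that they match informative latents one-to-one with true factors (Theorem 3.3). We assume no orthogonality, separation of scales, small-noise limit or auxiliary labels.
- **Stability and the Non-Monotone Curve.** Nearly optimal models are nearly disentangled, however many latents they have (Theorem 4.1). The MIG score guaranteed by near-optimality is zero at β = 1, positive on an explicit interval, and zero beyond it (Corollary 4.3).
- **Failure Without Collapse.** With many factors, all nearly optimal Gaussian-encoder models can be entangled (Theorem 5.1). With λ > 0, exact disentanglement requires orthogonal mixing (Proposition 5.2).

## 2. Related Work

**VAE-based Disentanglement.** Diagonal posteriors align linear VAEs with principal components (Lucas et al., 2019) and encourage orthogonal decoder Jacobians (Rolínek et al., 2019; Allen, 2024). Reizinger et al. (2022) make the latter effect precise as the decoder noise vanishes. Simon et al. (2026) study identifiability for generators with orthogonal Jacobians. When the true mixing is not orthogonal, this preference is a source of bias (Stühmer et al., 2020). These theories can accommodate curved generators. Ours requires nearly linear mixing, but it removes orthogonality and describes the optimizer exactly at each β > 1.

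**Identifiability.** Unsupervised recovery is impossible without assumptions (Locatello et al., 2019). Known sufficient assumptions include auxiliary variables (Khemakhem et al., 2020) and mixture priors with piecewise affine decoders (Kivva et al., 2022). Such results compare models that reproduce the data law, which our optimizers generally do not. Classical ICA fits a linear model (Comon, 1994), whereas our model class contains arbitrary nonlinear decoders. Quantization has been proposed as an inductive bias for disentanglement (Hsu et al., 2023). Here it is a consequence of the objective.

**Collapse Thresholds.** Thresholds are known for linear VAEs (Wang and Ziyin, 2022) and for the local stability of collapse with affine decoders (Doutsas and Figliuzzi, 2026). Sikka et al. (2019) found non-monotone inference error in a linear model. Our thresholds concern global optima and apply to individual factors.

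**Sources of the Proof Ideas.** The rate–distortion view of VAEs is standard (Alemi et al., 2018). Lemma A.2 adapts the optimality conditions for mixture likelihoods (Lindsay, 1983) and Rose's (1994) proof that optimal reproductions are discrete unless the Shannon lower bound is tight. The closest analogue of Lemma 3.2 is that log-concave projection preserves ICA structure (Samworth and Yuan, 2012). Shekhovtsov et al. (2022) showed that tight exponential-family posteriors force rigid decoders. Our reduction to a single latent is in the spirit of the dictatorship theorem of Friedgut et al. (2002). Proposition 4.2 sharpens, in our setting, the entangling constructions of Dai and Wipf (2019). Theorem 5.1 uses the suboptimality of uncoded transmission for unmatched sources and channels (Gastpar et al., 2003).

## 3. Linear Non-Gaussian Framework

### 3.1 Generative Model and Inference Structure

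Let $V=(V_1,\dots,V_n)$ have independent coordinates. Each $V_j$ has mean 0, variance 1, a density $\rho_j$ and finite differential entropy $h(V_j)$. Let $s$ be the number of non-Gaussian coordinates. The observation is

$$Y=\Gamma V,$$

where $\Gamma$ is any invertible matrix, with columns $\Gamma_j$. The Gaussian data of Vu et al. are the case $s=0$.

Write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. A model $\theta$ with latent vector $X\in\mathbb R^m$ consists of:

- a product prior $p=\bigotimes_i p_i$;
- a factorized encoder $q=\bigotimes_i q_i$, where $q_i(dx_i\mid y)=r_i(x_i\mid y)\,p_i(dx_i)$ and $r_i$ is jointly measurable;
- a decoder $\mathcal N(f(x),\Sigma)$, where $f$ is any measurable function and $\Sigma\succ0$.

The class $\mathcal M_m$ contains the models whose likelihood ratios are **unimodal**:

$$r_i(b\mid y)\ge\min\{r_i(a\mid y),r_i(c\mid y)\}\qquad\text{whenever }a\le b\le c.$$

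For the prior $\mathcal N(0,I_m)$, this includes every diagonal Gaussian encoder with variances at most one. The dependence of the encoder on $y$ is unrestricted.

### 3.2 The Objective as a Penalized Mixture Likelihood

The population β-VAE loss is

$$\mathcal L_\beta(\theta)=\mathbb E[-\log\varphi_\Sigma(Y-f(X))]+\beta K,$$

where $K=\sum_iK_i$ and $K_i=\mathbb E\,\mathrm{KL}(q_i(\cdot\mid Y)\,\|\,p_i)$. Changing coordinates by $\Gamma^{-1}$ preserves $\mathcal M_m$ and subtracts $\log|\det\Gamma|$ from the loss. All lemmas and proofs therefore use factor coordinates, in which $Y=V$.

Put $\kappa=1-1/\beta$. For a probability measure $\nu$ on $\mathbb R^n$ and a matrix $T\succ0$, define

$$Z=\nu*\varphi_T,\qquad \Psi(\nu,T)=-\mathbb E\log Z(V)-\frac\kappa2\log\det(2\pi T).$$

This is finite because $|\log Z|$ grows at most quadratically. Let $\psi_j(\nu_j,\tau_j)$ be the same functional for $V_j$ alone.

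**Lemma 3.1 (Mixture Identity).** *Let $T=\beta\Sigma$, let $\nu$ be the law of $f$ under $p$, and set $q^*(dx\mid v)=\varphi_T(v-f(x))\,p(dx)/Z(v)$. For any encoder,*

$$\mathcal L_\beta=\beta\Big[\Psi(\nu,T)+\mathbb E\,\mathrm{KL}\big(q(\cdot\mid V)\,\|\,q^*(\cdot\mid V)\big)\Big]-\frac n2\log\beta .$$

*Proof.* Combine the two identities

$$-\log\varphi_\Sigma=\beta\Big[-\log\varphi_T-\frac\kappa2\log\det(2\pi T)\Big]-\frac n2\log\beta,$$

$$\mathbb E_q[-\log\varphi_T(v-f)]+\mathrm{KL}(q\|p)=\mathrm{KL}(q\|q^*)-\log Z(v).\qquad\square$$

The identity holds for any data with finite second moments. It shows that β > 1 rewards decoder noise. The next lemma shows that this reward aligns the noise with the factors.

**Lemma 3.2 (Product Structure).** *Let β > 1. The functional $\Psi$ attains its minimum. Its minimizers are exactly the pairs*

$$\nu=\nu_1\otimes\dots\otimes\nu_n,\qquad T=\operatorname{diag}(\tau_1,\dots,\tau_n),$$

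*in which each $(\nu_j,\tau_j)$ minimizes $\psi_j$. The support $S_j$ of each $\nu_j$ is locally finite.*

### 3.3 Exact Disentanglement in the β-VAE

Let $R_j(D)=\inf\{I(V_j;U):\mathbb E(V_j-U)^2\le D\}$ be the rate–distortion function of factor $j$. Define

$$\ell_j(\beta)=\inf_{0<D\le1}\Big[\tfrac12\log(2\pi eD)+\beta R_j(D)\Big],\qquad \beta_j=\sup_{0<D<1}\frac{\tfrac12\log(1/D)}{R_j(D)} .$$

Thus $\beta_j$ is the largest ratio of the Gaussian rate–distortion function to that of $V_j$.

**Theorem 3.3 (Exact Disentanglement for β > 1).** *Let β > 1 and $m\ge s$. The minimum of $\mathcal L_\beta$ over $\mathcal M_m$ is $\log|\det\Gamma|+\sum_j\ell_j(\beta)$, and it is attained with the prior $\mathcal N(0,I_m)$.*

*For every minimizer there are a set $\mathcal A\subseteq[n]$, an injection $\pi:\mathcal A\to[m]$, numbers $D_j\in(0,1]$, and discrete-valued functions $g_j$ that are nonconstant under the prior, such that almost everywhere*

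$$f(x)=\sum_{j\in\mathcal A}\Gamma_j\,g_j(x_{\pi(j)}),\qquad \Sigma=\Gamma\operatorname{diag}(D_1,\dots,D_n)\Gamma^\top,$$

$$q_{\pi(j)}(dx\mid \Gamma v)\propto\exp\Big(-\frac{(v_j-g_j(x))^2}{2\beta D_j}\Big)\,p_{\pi(j)}(dx)\qquad(j\in\mathcal A).$$

*Every other latent has $q_i=p_i$. Factor $j$ belongs to $\mathcal A$ if $\beta<\beta_j$, and does not if $\beta>\beta_j$.*

*Proof Sketch.* Lemma 3.2 shows that the decoder's outputs form a grid aligned with the factors. Factorization of the posterior forces each grid coordinate to be a function of one latent. If two grid coordinates shared a latent, the four corners of a rectangle would be ordered along it. Each corner is the least likely one for some observations. Unimodality allows this only for the first and last corners, so sharing is impossible. Appendices A and B give the full proof.

Write $I_j=I(X_{\pi(j)};V_j)$ for $j\in\mathcal A$, and $I_j=0$ otherwise. The proof shows that $I_j>0$ on $\mathcal A$ and that $D_j$ is the mean squared error for factor $j$.

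**Proposition 3.4 (Thresholds).**

1. *$\beta_j=1$ if $V_j$ is Gaussian, and $\beta_j>1$ otherwise.*
2. *$\beta_j<\infty$ if $V_j$ is bounded.*
3. *For any choice of minimizers, $I_j$ is nonincreasing in β.*
4. *$D_j\to0$ as $\beta\downarrow1$, unless $\rho_j$ is the convolution of a probability measure with a nondegenerate Gaussian.*

For β just above one, every non-Gaussian factor therefore receives its own latent, and every Gaussian direction is discarded. This window can be wide. If $V_j$ is an equal mixture of $\mathcal N(\pm\sqrt{1-\varepsilon^2},\varepsilon^2)$, then $R_j(\varepsilon^2)\le\log2$, so $\beta_j\ge\log_2(1/\varepsilon)$.

## 4. Metric Stability and the Disentanglement Window

### 4.1 Nearly Optimal Models

At a minimizer, $I(X_i;V_j)=0$ unless $i=\pi(j)$. The runner-up terms in the MIG and SAP scores vanish, and the $I_m$ score used by Vu et al. equals the whole KL cost. The information structure persists near the optimum.

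**Theorem 4.1 (Stable Recovery).** *Fix β > 1 and the law of $V$. For each $\eta>0$ there is $\delta>0$, independent of $m\ge s$ and $\Gamma$, with the following property. Suppose the observation is $Y=\Gamma\tilde V$, where*

$$\mathbb E\|\tilde V-V\|^2\le\delta,\qquad h(\tilde V)\ge h(V)-1 .$$

*Let $\theta\in\mathcal M_m$ be within $\delta$ of the infimum of $\mathcal L_\beta$ for these data. Then, for the set $\mathcal A$ and values $I_j$ of some minimizer in Theorem 3.3, there is an injection $\pi:\mathcal A\to[m]$ such that, under $\theta$,*

$$|I(X_{\pi(j)};V_j)-I_j|\le\eta\quad(j\in\mathcal A),\qquad K-\sum_{j\in\mathcal A}I(X_{\pi(j)};V_j)\le\eta .$$

Independence of the factors gives $\sum_jI(X_i;V_j)\le I(X_i;V)\le K_i$. Hence all unmatched entries of the mutual information matrix sum to at most $\eta$.

The perturbation may be nonlinear and may correlate the coordinates. It also covers the observation model $Y=\Gamma_0V_0+\sigma\tilde Z$ of Vu et al., where $\Gamma_0$ has full column rank and $\tilde Z$ is standard Gaussian. Let the columns of $O$ be an orthonormal basis of $(\operatorname{range}\Gamma_0)^\perp$, and take

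$$\Gamma=[\Gamma_0,\ \sigma O],\qquad V=(V_0,\ O^\top\tilde Z),\qquad \tilde V=V+(\sigma\Gamma_0^+\tilde Z,\ 0).$$

The added term is independent of $V$, so it cannot lower the entropy. The theorem applies when $\sigma^2\|\Gamma_0^+\|_F^2\le\delta$.

### 4.2 The Non-Monotone Curve

Assume $m\ge n\ge2$, and fix a prime $N>n+1$. Let $C_j\in\{0,\dots,N-1\}$ be the quantile bin containing $V_j$. The binned Mutual Information Gap (Chen et al., 2018) is

$$\mathrm{MIG}=\frac1{n\log N}\sum_j\Big[I(X_{i(j)};C_j)-I(X_{i'(j)};C_j)\Big],$$

where $i(j)$ and $i'(j)$ index the two latents most informative about $C_j$.

**Proposition 4.2 (No Stability at β = 1).** *For every $\varepsilon>0$, some model in $\mathcal M_m$ with standard Gaussian prior is $\varepsilon$-optimal for $\mathcal L_1$ and satisfies $I(X_i;C_j)\le\varepsilon$ for all $i,j$, although $X$ determines every $C_j$. For $0<\beta<1$, the loss is unbounded below.*

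Define the score guaranteed by near-optimality as

$$\underline{\mathrm{MIG}}(\beta)=\lim_{\delta\downarrow0}\ \inf\Big\{\mathrm{MIG}(\theta):\theta\in\mathcal M_m,\ \mathcal L_\beta(\theta)\le\inf_{\mathcal M_m}\mathcal L_\beta+\delta\Big\}.$$

**Corollary 4.3 (Disentanglement Window).** *The score $\underline{\mathrm{MIG}}(\beta)$ is zero at β = 1, strictly positive for $1<\beta<\max_j\beta_j$, and zero for $\beta>\max_j\beta_j$.*

The two failures have different causes. At β = 1 the information is present, but it can be scrambled at arbitrarily small cost. Above the last threshold the information is absent.

## 5. Disentanglement Failure Without Collapse

### 5.1 Gaussian Encoders

The optimal encoders in Theorem 3.3 are unimodal but not Gaussian, and the theorem needs this freedom. Let $\mathcal G_m$ contain the models with prior $\mathcal N(0,I_m)$, an arbitrary diagonal Gaussian encoder, and arbitrary $f$ and $\Sigma$.

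**Theorem 5.1 (Gaussian Encoders Prefer Entanglement).** *Let the factors share a fixed bounded law, and let $1<\beta<\beta_1$. There are $c>0$ and $n_0$ such that the following holds for $m\ge n\ge n_0$. Every $\theta\in\mathcal G_m$ within $cn$ of $\inf_{\mathcal G_m}\mathcal L_\beta$ satisfies*

$$I(X;V)-\sum_{j=1}^nI(X_{\pi(j)};V_j)\ge cn\qquad\text{for every injection }\pi:[n]\to[m].$$

*Proof Sketch.* A Gaussian latent devoted to one factor pays a fixed excess loss. Encoding many factors jointly makes the excess per factor vanish. See Appendix D.1.

### 5.2 The λβ-VAE

Vu et al. counter collapse with an auxiliary squared reconstruction error. We apply this penalty to the decoder mean, which is consistent with their stationarity equations:

$$\mathcal L_{\lambda\beta}=\mathcal L_\beta+\lambda\,\mathbb E\|Y-f(X)\|^2 .$$

Call an encoder *disentangled* if, for some injection $\pi:\mathcal A\to[m]$, each $q_{\pi(j)}$ depends only on $v_j$ and the remaining $q_i$ do not depend on the data.

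**Proposition 5.2 (The Cost of λ).** *Let $\lambda>0$. Suppose a minimizer of $\mathcal L_{\lambda\beta}$ over $\mathcal M_m$ is disentangled and has $I(X;V_j)>0$. Then $\Gamma_j^\top\Gamma_l=0$ for every $l\ne j$.*

The penalty brings back the Euclidean geometry that the learned covariance had removed.

## 6. Conclusion

With a learned decoder covariance, β > 1 makes the optimal reconstruction discrete and aligns it with the independent factors. Factorized unimodal posteriors then give each retained factor its own latent. Gaussian data are exactly the case in which the resulting window is empty.

These results concern global and nearly global optima of the population loss, for mixing that is linear or close to linear. They do not show that gradient descent finds such optima. The tolerance in Theorem 4.1 comes from compactness and is not explicit. Quantitative rates and strongly nonlinear generators remain open.

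## References

- Alemi, Poole, Fischer, Dillon, Saurous, Murphy (2018). Fixing a broken ELBO. *ICML*.
- Allen (2024). Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559.
- Chen, Li, Grosse, Duvenaud (2018). Isolating sources of disentanglement in variational autoencoders. *NeurIPS*.
- Comon (1994). Independent component analysis, a new concept? *Signal Processing* 36.
- Cover, Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Dai, Wipf (2019). Diagnosing and enhancing VAE models. *ICLR*.
- Doutsas, Figliuzzi (2026). Beyond Gaussian and Dirichlet β-VAEs: critical thresholds for the local stability of posterior collapse. arXiv:2612.25602.
- Friedgut, Kalai, Naor (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29.
- Gastpar, Rimoldi, Vetterli (2003). To code, or not to code. *IEEE Trans. Inf. Theory* 49.
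- Higgins et al. (2017). β-VAE: learning basic visual concepts with a constrained variational framework. *ICLR*.
- Hsu, Dorrell, Whittington, Wu, Finn (2023). Disentanglement via latent quantization. arXiv:2305.18378.
- Kagan, Linnik, Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- Khemakhem, Kingma, Monti, Hyvärinen (2020). Variational autoencoders and nonlinear ICA. *AISTATS*.
- Kivva, Rajendran, Ravikumar, Aragam (2022). Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.
- Lindsay (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.
- Locatello et al. (2019). Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*.
- Lucas, Tucker, Grosse, Norouzi (2019). Don't blame the ELBO! *NeurIPS*.
- Reizinger et al. (2022). Embrace the gap: VAEs perform independent mechanism analysis. arXiv:2206.02416.
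- Rolínek, Zietlow, Martius (2019). Variational autoencoders pursue PCA directions (by accident). *CVPR*.
- Rose (1994). A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inf. Theory* 40.
- Samworth, Yuan (2012). Independent component analysis via nonparametric maximum likelihood estimation. arXiv:1206.0457.
- Shekhovtsov, Schlesinger, Flach (2022). VAE approximation error: ELBO and exponential families. *ICLR*.
- Sikka, Zhong, Yin, Pehlevan (2019). A closer look at disentangling in β-VAE. arXiv:1912.05127.
- Simon, Frossard, De Vleeschouwer (2026). Unsupervised disentanglement without compromises. arXiv:2606.21385.
- Stühmer, Turner, Nowozin (2020). Independent subspace analysis for unsupervised learning of disentangled representations. *AISTATS*.
- Vu, Wan, Wei (2026). Mutual information collapse explains disentanglement failure in β-VAEs. arXiv:2602.09277.
- Wang, Ziyin (2022). Posterior collapse of a linear latent variable model. *NeurIPS*.

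## Appendix A. Proof of Lemma 3.2

Throughout Appendices A and B, β > 1, so $0<\kappa<1$.

### A.1 Compactness

**Lemma A.1.** *Let $\tilde V_k\to V$ in $L^2$ with $h(\tilde V_k)\ge h(V)-1$, and let $\Psi_k$ denote $\Psi$ for the data $\tilde V_k$. Suppose $\Psi_k(\nu^k,T_k)$ is bounded above. Then, along a subsequence, $T_k\to T\succ0$ and $\nu^k\to a\nu$ vaguely, for a probability measure $\nu$ and some $a\in(0,1]$. Along this subsequence,*

$$\liminf\Psi_k(\nu^k,T_k)\ge\Psi(\nu,T)-\log a .$$

*Proof.* Put $Z_k=\nu^k*\varphi_{T_k}$. Since $Z_k\le\det(2\pi T_k)^{-1/2}$, we have $\Psi_k\ge\frac{1-\kappa}2\log\det(2\pi T_k)$. So $\det T_k$ is bounded above.

Let $t_k$ be the top eigenvalue of $T_k$, and project onto a corresponding unit eigenvector. The projection of $Z_k$ has density at most $(2\pi t_k)^{-1/2}$. The projection of $\tilde V_k$ has bounded variance, so its entropy is bounded above. Data processing for KL divergence gives a constant $c_0$ with

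$$\Psi_k\ge h(\tilde V_k)+\max\{0,\tfrac12\log t_k-c_0\}-\frac\kappa2\log\det(2\pi T_k).$$

Thus $t_k$ is bounded above and $\det T_k$ is bounded away from zero.

Pass to a subsequence on which $T_k\to T\succ0$ and $\nu^k$ converges vaguely to a measure $\nu'$ of mass $a\le1$. Gaussian kernels vanish at infinity, so $Z_k\to\nu'*\varphi_T$ locally uniformly. The functions $-\log Z_k$ have a common lower bound. Fatou's lemma excludes $a=0$ and gives the inequality with $\nu=\nu'/a$. ∎

Taking $\tilde V_k=V$ shows that $\Psi$ and each $\psi_j$ attain their minima. Moreover, if $\limsup\Psi_k(\nu^k,T_k)\le\min\Psi$, then $a=1$, the limit $(\nu,T)$ is a minimizer, and $\Psi_k(\nu^k,T_k)\to\min\Psi$ along the subsequence.

### A.2 The Scalar Problem

Fix a scalar encoder and decoder mean with squared error $D$. The best prior is the latent marginal, which gives $K=I(V_j;X)$. The best decoder variance is $D$. Optimizing over all scalar models and using Lemma 3.1 therefore gives

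$$\beta\min\psi_j-\tfrac12\log\beta=\ell_j(\beta).\tag{1}$$

**Lemma A.2.** *Let $(\nu_j,\tau_j)$ minimize $\psi_j$. Put $Z_j=\nu_j*\varphi_{\tau_j}$ and $w_j(v,u)=\varphi_{\tau_j}(v-u)/Z_j(v)$. Given $V_j=v$, draw $U_j$ from $w_j(v,u)\,\nu_j(du)$. Then:*

1. *$U_j\sim\nu_j$, $\mathbb E[V_j\mid U_j]=U_j$, and $D_j:=\mathbb E(V_j-U_j)^2=\tau_j/\beta$;*
2. *$\nu_j$ is the only minimizer of $\psi_j(\cdot,\tau_j)$;*
3. *the support of $\nu_j$ is locally finite.*

*Proof.* We drop the index $j$.

*Part 1.* Consider the scalar model with latent $U$, prior $\nu$, identity decoder and variance $\tau/\beta$. By Lemma 3.1 it is optimal among all scalar models. Its prior must therefore be the latent marginal, its decoder the conditional mean, and its variance the squared error.

*Part 2.* By strict concavity of the logarithm, two minimizers have the same mixture density $\rho$-almost everywhere. These densities are real analytic and agree on a set of positive Lebesgue measure, so they coincide. Gaussian convolution is injective.

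*Part 3.* Let $\chi(u)=\mathbb E\,w(V,u)$. Comparing $\nu$ with $(1-t)\nu+t\delta_u$ gives

$$\mathbb E\big[t^{-1}\log(1-t+t\,w(V,u))\big]\le0 .$$

For $t\le\frac12$ the integrand is at least $-2\log2$. Fatou's lemma as $t\downarrow0$ yields $\chi(u)\le1$ for all $u$. Hence

$$\chi(u)=e^{-u^2/(2\tau)}\int e^{uv/\tau}\,\frac{\rho(v)}{Z(v)}\,\varphi_\tau(v)\,dv$$

is everywhere finite, and so is real analytic.

The law of $U$ is $\chi\nu$, so Part 1 gives $\chi=1$ on the support of $\nu$. If this support had an accumulation point, then $\chi\equiv1$. Uniqueness of Laplace transforms would give $\rho=Z$ almost everywhere. Then $V-U\sim\mathcal N(0,\tau)$, which contradicts $D=\tau/\beta<\tau$. ∎

Put $I_j=I(V_j;U_j)$. The model in Part 1 has loss

$$\ell_j(\beta)=\tfrac12\log(2\pi eD_j)+\beta I_j .\tag{2}$$

Call $j$ *active* if $\nu_j$ is not a point mass. An inactive factor has $U_j=0$, $D_j=1$ and $\ell_j=\frac12\log(2\pi e)$. This is impossible when $\beta<\beta_j$. An active factor has $D_j<1$ and $I_j>0$. Since $\ell_j\le\frac12\log(2\pi e)$, equation (2) gives

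$$\beta I_j\le\tfrac12\log(1/D_j)\le\beta_jI_j .$$

Thus $j$ is active when $\beta<\beta_j$ and inactive when $\beta>\beta_j$. A Gaussian factor has $R_j(D)=\frac12\log(1/D)$, so $\beta_j=1$ and it is inactive.

### A.3 Product Structure

We use induction on $n$. The case $n=1$ is Lemma A.2. Write $v=(\bar v,v_n)$ and $u=(\bar u,u_n)$, and let $\bar T$ be the leading $(n-1)\times(n-1)$ block of $T$. Gaussian conditioning gives

$$\varphi_T(v-u)=\varphi_{\bar T}(\bar v-\bar u)\,\varphi_\tau\big(v_n-u_n-b^\top(\bar v-\bar u)\big),$$

where $b=\bar T^{-1}T_{1:n-1,n}$ and $\tau=\det T/\det\bar T$.

Let $\bar\nu$ be the law of $\bar u$ under $\nu$. Let $\nu_{\bar v}$ be the law of $u_n+b^\top(\bar v-\bar u)$ under the probability measure proportional to $\varphi_{\bar T}(\bar v-\bar u)\,\nu(du)$. This tilted measure has the same null sets as $\nu$. We have

$$Z(v)=(\bar\nu*\varphi_{\bar T})(\bar v)\cdot(\nu_{\bar v}*\varphi_\tau)(v_n).$$

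Since $V_n$ is independent of $\bar V$,

$$\Psi(\nu,T)=\bar\Psi(\bar\nu,\bar T)+\mathbb E\,\psi_n(\nu_{\bar V},\tau),\tag{3}$$

where $\bar\Psi$ is the functional for $\bar V$. Therefore $\min\Psi=\sum_j\min\psi_j$, and products of scalar minimizers attain this value.

Now let $(\nu,T)$ be any minimizer. By (3), $(\bar\nu,\bar T)$ minimizes $\bar\Psi$, and $(\nu_{\bar V},\tau)$ almost surely minimizes $\psi_n$. By Lemma A.2, $\nu_{\bar V}$ almost surely equals one fixed measure $\nu_n$ with countable support $S_n$.

Put $\xi=u_n-b^\top\bar u$. For almost every value $\bar v$ of $\bar V$, we have $\xi+b^\top\bar v\in S_n$ for $\nu$-almost every $u$. Fixing one such $\bar v$ shows that $\xi$ has an atom $\xi_0$. It follows that $b^\top\bar V\in S_n-\xi_0$ almost surely. Since $\bar V$ has a density, $b=0$. Thus $T$ is block diagonal.

For each Borel set $B$, the equality $\nu_{\bar v}=\nu_n$ now reads

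$$\int\big(\mathbf 1_B(u_n)-\nu_n(B)\big)\,\varphi_{\bar T}(\bar v-\bar u)\,\nu(du)=0 .$$

The left side is real analytic in $\bar v$ and vanishes on a set of positive measure, so it vanishes everywhere. Gaussian convolution is injective on finite signed measures. Hence $\nu=\bar\nu\otimes\nu_n$, and the induction is complete. ∎

## Appendix B. Proof of Theorems 3.3 and 4.1

We use the **Darmois–Skitovich theorem** (Kagan et al., 1973): if $\xi_1,\dots,\xi_n$ are independent, and $\sum a_j\xi_j$ is independent of $\sum b_j\xi_j$, then each $\xi_j$ with $a_jb_j\ne0$ is Gaussian, possibly degenerate.

### B.1 An Optimal Model

Lemmas 3.1 and 3.2 and equation (1) show that every model has loss at least $\mathcal L^*=\sum_j\ell_j(\beta)$.

Choose a minimizer of $\Psi$. At most $s$ factors are active, so each can be assigned its own standard Gaussian latent. Let $f_j$ be the nondecreasing function of that latent whose law is $\nu_j$. Set $f_j=0$ for inactive factors. Take $\Sigma=T/\beta$ and $q=q^*$.

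This encoder factorizes. Each nonconstant likelihood ratio is a Gaussian bump composed with a monotone function, so it is unimodal. The resulting model $\theta^\circ$ lies in $\mathcal M_m$ and has loss $\mathcal L^*$.

If $\tilde V_k\to V$ in $L^2$, the loss of $\theta^\circ$ on $\tilde V_k$ tends to $\mathcal L^*$, because $\log Z$ is continuous and grows at most quadratically.

For the rest of this appendix, consider data $\tilde V_k$ as in Lemma A.1 and models $\theta_k\in\mathcal M_{m_k}$ whose losses on these data satisfy

$$\limsup_k\mathcal L_\beta(\theta_k)\le\mathcal L^* .\tag{4}$$

The dimensions $m_k$ may be unbounded. We pass to subsequences without relabeling.

### B.2 Approximation by Grid Labels

By Lemmas 3.1 and A.1, $(\nu^k,T_k)$ converges to a minimizer $(\nu,T)$, and the expected KL divergence from the encoder of $\theta_k$ to its $q^*$ tends to zero. Let $\mathcal A$ be the active set of this minimizer, and put

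$$S=\prod_jS_j,\qquad w(v,u)=\prod_jw_j(v_j,u_j).$$

Every point of $S$ is isolated and is an atom of $\nu$.

Write $f^k$ for the decoder mean of $\theta_k$ and $r^k$ for its full likelihood ratio. Let the *label* $\Lambda^k(x)$ be a nearest point of $S$ to $f^k(x)$. Under the prior, $f^k-\Lambda^k\to0$ in probability, and the law of $\Lambda^k$ converges to $\nu$ in total variation.

In Sections B.2–B.5, latent points are drawn from the prior, independently of $(V,\tilde V_k)$. Pinsker's inequality gives

$$\mathbb E\Big|r^k(x\mid\tilde V_k)-\frac{\varphi_{T_k}(\tilde V_k-f^k(x))}{Z_k(\tilde V_k)}\Big|\to0 .$$

The fraction differs from $w(V,\Lambda^k(x))$ by a quantity tending to zero in probability. These latter variables are tight in $(0,\infty)$. Consequently

$$\log r^k(x\mid\tilde V_k)-\log w(V,\Lambda^k(x))\to0\quad\text{in probability}.\tag{5}$$

This step uses neither factorization nor unimodality.

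### B.3 No Factor Is Split Between Two Groups of Latents

Fix $j\in\mathcal A$. For $A\subseteq[m_k]$, let $\mathrm{Inf}_k(A)$ be the probability that $\Lambda^k_j$ changes when the coordinates in $A$ are resampled independently. We claim that

$$\eta_k:=\max_A\ \min\{\mathrm{Inf}_k(A),\mathrm{Inf}_k(A^c)\}\to0 .\tag{6}$$

It suffices to show that every subsequence has a further subsequence on which this holds.

Choose a maximizing set $A_k$, and split $x=(a,b)$ into its coordinates in $A_k$ and $A_k^c$. Let $(a',b')$ be an independent copy. Factorization gives

$$r^k(a,b\mid y)\,r^k(a',b'\mid y)=r^k(a,b'\mid y)\,r^k(a',b\mid y).$$

Let $u^{11},u^{00},u^{10},u^{01}$ be the labels of these four points, in that order. In this subsection, use the inner product $\langle u,u'\rangle=u^\top T^{-1}u'$ and its norm. By (5),

$$\langle V,\,u^{11}+u^{00}-u^{10}-u^{01}\rangle-\tfrac12\big(\|u^{11}\|^2+\|u^{00}\|^2-\|u^{10}\|^2-\|u^{01}\|^2\big)\to0$$

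in probability.

The quadruple of labels is independent of $V$. Up to arbitrarily small probability, it lies in a fixed finite set. An affine function of $V$ that is not identically zero is almost surely nonzero. Therefore both the linear and the constant coefficient above vanish with probability tending to one.

Set $G_k=u^{10}-u^{00}$ and $H_k=u^{01}-u^{00}$. The vanishing of these coefficients means that

$$u^{11}=u^{00}+G_k+H_k,\qquad\langle G_k,H_k\rangle=0 .\tag{7}$$

Fix $u^0\in S$. Since $\mathbb P(u^{00}=u^0)\to\nu(\{u^0\})>0$, we can choose deterministic points $(a'_k,b'_k)$ with label $u^0$ for which (7) still holds with probability tending to one. With these points fixed, $G_k$ depends only on $a$ and $H_k$ only on $b$, so they are independent. They are tight, because (7) gives

$$\|G_k\|^2+\|H_k\|^2=\|u^{11}-u^0\|^2 .$$

Both take values in the discrete set $S-u^0$. Along a subsequence, their joint law therefore converges in total variation to that of an independent pair $(G,H)$ with

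$$\langle G,H\rangle=0\ \text{ almost surely},\qquad U:=u^0+G+H\sim\nu .$$

By independence, every atom of $G$ is orthogonal to every atom of $H$. Let $\Pi$ be the orthogonal projection onto the span of the atoms of $G$. Then

$$G=\Pi(U-u^0),\qquad H=(I-\Pi)(U-u^0).$$

The coordinates of $U$ are independent. For active $l$, the coordinate $U_l$ is discrete and nonconstant, so it is not Gaussian. Let $\mathbf e_l$ be the $l$-th basis vector. If both $\Pi\mathbf e_l$ and $(I-\Pi)\mathbf e_l$ were nonzero, we could apply to $G$ and $H$ linear functionals that do not vanish on these vectors. This would contradict the Darmois–Skitovich theorem. Thus $\Pi\mathbf e_l\in\{0,\mathbf e_l\}$ for every active $l$.

The inactive coordinates of $U-u^0$ vanish. Hence either $G$ or $H$ has $j$-th coordinate identically zero. By (7), $\Lambda_j^k(a,b)$ then agrees, with probability tending to one, with a function of $b$ alone or of $a$ alone. This proves (6).

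### B.4 Each Factor Depends on One Latent

We have $\mathrm{Inf}_k([m_k])\to1-\sum_u\nu_j(\{u\})^2>0$. For large $k$, there is therefore a least $i$ with $\mathrm{Inf}_k(\{1,\dots,i\})>\eta_k$. Minimality and the definition of $\eta_k$ give

$$\mathrm{Inf}_k(\{1,\dots,i-1\})\le\eta_k,\qquad \mathrm{Inf}_k(\{i+1,\dots,m_k\})\le\eta_k .$$

Resampling these two sets in turn shows that $\mathrm{Inf}_k([m_k]\setminus\{i\})\le2\eta_k$.

Set $\pi_k(j)=i$. Fixing suitable values for the resampled coordinates gives a function $g^k_j:\mathbb R\to S_j$ with

$$\mathbb P\big(\Lambda^k_j(x)\ne g^k_j(x_{\pi_k(j)})\big)\le2\eta_k\to0 .\tag{8}$$

We do this for every $j\in\mathcal A$.

### B.5 No Latent Carries Two Factors

Suppose that $\pi_k$ is not injective for infinitely many $k$. Along a subsequence, a fixed set $J\subseteq\mathcal A$, containing distinct indices $j$ and $l$, is the preimage of one latent $i=i_k$.

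Choose two distinct atoms of $\nu_j$ and two of $\nu_l$. Let $z^1,\dots,z^4\in\prod_{t\in J}S_t$ realize their four combinations and agree in all other coordinates. Draw $x^1,\dots,x^4$ from the prior, with independent $i$-th coordinates and with all other coordinates shared.

Let $E_k$ be the event that $\Lambda_J^k(x^c)=z^c$ for every $c$ and that the four labels agree outside $J$. By (8) and the convergence of the label law to $\nu$, we have $\liminf\mathbb P(E_k)>0$. Let $c^*$ index the second smallest of $x^1_i,\dots,x^4_i$. Both $E_k$ and $c^*$ are independent of $V$.

Since $\mathbb E[V_j\mid U_j]=U_j$, the variable $V_j$ falls strictly on each side of the midpoint of its two chosen atoms with positive probability. The same holds, independently, for $V_l$. The weight $w_j(v,u)$ decreases strictly with $|v-u|$, and likewise for $w_l$. So each of the four corners has strictly the smallest weight on an event of positive probability.

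There is thus $\gamma>0$ such that, for all large $k$, with probability at least $\gamma$,

$$\log w(V,\Lambda^k(x^{c^*}))\le\min_{c\ne c^*}\log w(V,\Lambda^k(x^c))-\gamma .$$

By (5), $r^k(x^{c^*}\mid\tilde V_k)$ is then strictly smaller than the other three values with positive probability. The four points differ only in coordinate $i$, and $x_i^{c^*}$ lies between two of the others. This contradicts unimodality. Hence $\pi_k$ is injective for large $k$.

### B.6 Proof of Theorem 3.3

Existence and the minimum value were established in B.1. Let $\theta$ be any minimizer, and apply B.2–B.5 to the constant sequence $\theta_k=\theta$ with $\tilde V_k=V$. Then $\Lambda^k=f$ almost everywhere. Since $m$ is fixed, $\pi_k$ equals one injection $\pi$ along a subsequence.

By (8), each active $f_j$ is a limit in probability of functions of $x_{\pi(j)}$. It therefore equals such a function $g_j$ almost everywhere. Inactive coordinates of $f$ are zero. Lemma 3.1 forces $q=q^*$, and Lemma A.2 gives $T=\beta\operatorname{diag}(D_j)$. These are the stated formulas in factor coordinates.

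The criterion for membership in $\mathcal A$ was proved in A.2. The likelihood ratio of $X_{\pi(j)}$ depends on the latent only through $g_j$. Hence $I(X_{\pi(j)};V_j)=I(U_j;V_j)$, and the two definitions of $I_j$ agree. ∎

### B.7 Proof of Theorem 4.1

If the theorem failed for some $\eta$, there would be counterexamples with $\delta_k\to0$. By B.1 they satisfy (4), so B.2–B.5 apply.

The true joint law of $(V,\tilde V_k,X)$ has density $r^k$ with respect to the independent law used above. By (5), $r^k$ converges in distribution to $w(V,U')$, where $U'\sim\nu$ is independent of $V$. These nonnegative variables and their limit all have mean one, so they are uniformly integrable. We may therefore multiply bounded continuous test functions by $r^k$ and pass to the limit. Under the true law this gives

$$\Big(V,\ \tilde V_k,\ f^k(X),\ \big(g_j^k(X_{\pi_k(j)})\big)_{j\in\mathcal A}\Big)\Rightarrow(V,V,U,U_{\mathcal A}),\tag{9}$$

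where the pairs $(V_j,U_j)$ are independent and distributed as in Lemma A.2.

Mutual information is lower semicontinuous under weak convergence. Together with data processing, this yields

$$\liminf I(X_{\pi_k(j)};V_j)\ge I_j\qquad(j\in\mathcal A).$$

By (9) and $\Sigma_k\to\operatorname{diag}(D_j)$, the reconstruction term has lower limit at least $\sum_j\frac12\log(2\pi eD_j)$. Equations (2) and (4) then give $\limsup K(\theta_k)\le\sum_jI_j$. On the other hand, injectivity gives

$$K(\theta_k)\ge\sum_{j\in\mathcal A}I(X_{\pi_k(j)};V_j).$$

Thus each matched information converges to $I_j$, and $K(\theta_k)\to\sum_jI_j$. By B.1, the limit $(\nu,T)$ is realized by a minimizer in Theorem 3.3. This contradicts the choice of counterexamples. ∎

## Appendix C. Proofs for the Disentanglement Window

### C.1 Small Gaussian Smoothing

**Lemma C.1.** *If a density $\rho$ on $\mathbb R$ has finite variance and finite entropy, then $\mathrm{KL}(\rho\,\|\,\rho*\varphi_\tau)\to0$ as $\tau\downarrow0$.*

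*Proof.* Let $W\sim\rho$ and $Z_\tau=\rho*\varphi_\tau$, with $\tau\le1$. Partition the line into intervals of length $\sqrt\tau$. If $Z_\tau(v)\le t$, the interval containing $v$ has $\rho$-mass at most $t\sqrt{2\pi e\tau}$. For $A\ge1$, at most $4A/\sqrt\tau$ intervals meet $[-A,A]$. Hence

$$\mathbb P(Z_\tau(W)\le t)\le4\sqrt{2\pi e}\,At+A^{-2}\,\mathbb EW^2 .$$

Taking $A=t^{-1/3}$ for $t\le1$ shows that the negative parts of $\log Z_\tau(W)$ are uniformly integrable. Since $Z_\tau\to\rho$ almost everywhere, Fatou's lemma gives $\liminf\mathbb E\log Z_\tau(W)\ge\mathbb E\log\rho(W)$. ∎

### C.2 Proof of Proposition 3.4

*Part 1.* The Gaussian case was treated in A.2. Otherwise $h(V_j)<\frac12\log(2\pi e)$. By Lemma C.1, some $\tau$ satisfies

$$-\mathbb E\log(\rho_j*\varphi_\tau)(V_j)<\tfrac12\log(2\pi e).$$

Using $(\rho_j,\tau)$ as a competitor in (1) gives $\ell_j(\beta)<\frac12\log(2\pi e)$ for some β > 1. Thus $\beta_j>\beta>1$.

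*Part 2.* Suppose $|V_j|\le B$. For a channel with squared error at most $D$, Pinsker's inequality gives

$$1-D\le\mathbb E\big(\mathbb E[V_j\mid U]\big)^2\le2B^2I(V_j;U).$$

This bounds the ratio defining $\beta_j$ when $D$ is bounded away from zero. The Shannon lower bound $R_j(D)\ge h(V_j)-\frac12\log(2\pi eD)$ bounds it near zero.

*Part 3.* Let $I_j$ and $I_j'$ come from minimizers at $\beta<\beta'$. Use each scalar model as a competitor at the other weight, and add the two inequalities. This gives $(\beta'-\beta)(I_j-I_j')\ge0$.

*Part 4.* Lemma C.1 gives $\limsup_{\beta\downarrow1}\min\psi_j\le h(V_j)$. If $D_j$ does not tend to zero, then along a subsequence $\tau_j=\beta D_j\to\tau\in(0,1]$, and $\nu_j$ converges vaguely to a subprobability measure $\nu'$. Fatou's lemma gives

$$-\mathbb E\log(\nu'*\varphi_\tau)(V_j)\le h(V_j).$$

By the equality case of Gibbs' inequality, $\rho_j=\nu'*\varphi_\tau$, and $\nu'$ has mass one. ∎

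### C.3 Proof of Proposition 4.2

For every model,

$$\mathcal L_1-h(V)=\mathrm{KL}\big(P_{V,X}\,\big\|\,\varphi_\Sigma(v-f(x))\,dv\,p(dx)\big)\ge\mathrm{KL}(P_X\|p)\ge0 .\tag{10}$$

We use $n$ latents with uniform priors on $(0,1)$ and leave the others at their priors. Increasing coordinate changes convert these priors to Gaussians and preserve unimodality.

The matrix $A=I+\mathbf 1\mathbf 1^\top$ has determinant $n+1$, so it is invertible modulo $N$. All its entries are nonzero modulo $N$. Write $Nx_i=d_i+t_i$, with $d_i$ an integer and $0\le t_i<1$, and put $c(x)=A^{-1}d\bmod N$. Let $F_j$ be the distribution function of $V_j$, and let $C(v)$ be the vector of bins of $v$. Define

$$f_j(x)=F_j^{-1}\Big(\frac{c_j(x)+t_j}N\Big),\qquad\Sigma=\tau I,$$

$$q(dx\mid v)\propto\mathbf 1\{d\equiv A\,C(v)\bmod N\}\ \varphi_{\tau I}(v-f(x))\,dx .$$

This encoder factorizes. Each factor vanishes outside an interval and is unimodal inside it, so the model lies in $\mathcal M_m$.

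Let $\rho_{j,c}$ be the density of $V_j$ given $C_j=c$. The normalizing constant of $q(\cdot\mid v)$ is $\prod_jN^{-1}(\rho_{j,C_j(v)}*\varphi_\tau)(v_j)$. Therefore

$$\mathcal L_1-h(V)=\frac1N\sum_{j,c}\mathrm{KL}(\rho_{j,c}\,\|\,\rho_{j,c}*\varphi_\tau).$$

By Lemma C.1, this is at most $\varepsilon$ for small $\tau$. By (10), the model is $\varepsilon$-optimal.

We have $C=c(X)$ almost surely. Under the prior, $x_i$ and $c_j(x)$ are independent, because $d_i$ contains a nonzero multiple of a uniform digit other than $c_j$. Mutual information is at most the divergence from any product law. Data processing and (10) now give

$$I(X_i;C_j)\le\mathrm{KL}(P_X\|p)\le\varepsilon .$$

For β < 1, use the same models with $\Sigma=\tau I/\beta$. Their loss is $\frac n2(1-\beta)\log\tau+O(1)$, which tends to $-\infty$ as $\tau\downarrow0$. ∎

### C.4 Proof of Corollary 4.3

Proposition 4.2 settles β = 1. For $\beta>\max_j\beta_j$, the active set is empty, so Theorem 4.1 forces $K\to0$ along every minimizing sequence.

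Now let $1<\beta<\beta_j$ for some $j$. Take a minimizing sequence whose MIG tends to $\underline{\mathrm{MIG}}(\beta)$. Bin boundaries have probability zero, so (9) gives, along a subsequence,

$$\liminf I(X_{\pi_k(j)};C_j)\ge I(U_j;C_j).$$

The function $v\mapsto\mathbb E[U_j\mid V_j=v]$ has derivative $\operatorname{Var}(U_j\mid V_j=v)/\tau_j>0$. Hence $U_j$ is not independent of $C_j$, and $I(U_j;C_j)>0$. By B.7, the information about $C_j$ in every other latent tends to zero. The $j$-th term of MIG thus stays positive, and the other terms are nonnegative. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

Suppose $|V_j|\le B$. Write $\ell=\ell_1(\beta)$, and let $(D_1,I_1)$ satisfy (2).

**Step 1: A scalar Gaussian encoder pays a fixed excess.** Let $\ell^G$ be the infimum of the loss over $\mathcal G_1$ for a single factor. We claim that $\ell^G>\ell$.

Otherwise, (5) holds along a sequence of scalar Gaussian models. Since $\beta<\beta_1$, the limiting measure has distinct atoms $u$ and $u'$. Draw $x^1,\dots,x^4$ independently from $\mathcal N(0,1)$. Their labels are $(u,u,u,u')$ on an event that is independent of $V_1$ and has probability bounded away from zero.

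The function $\log r^k(\cdot\mid v)$ is a polynomial of degree at most two. Its value at $x^4$ is therefore the Lagrange combination of its values at $x^1,x^2,x^3$. The coefficients sum to one, and their law does not depend on $k$. On the event above, (5) then forces $\log w_1(V_1,u')-\log w_1(V_1,u)$ to tend to zero in probability. This is impossible, because it is a fixed nonconstant affine function of $V_1$.

**Step 2: Joint coding removes the excess.** Fix $\varepsilon>0$. For large $n$, Shannon's rate–distortion theorem (Cover and Thomas, 2006) gives a quantizer of $V$ with $Q\le e^{n(I_1+\varepsilon)}$ codewords and total mean squared error at most $n(D_1+\varepsilon)$. By clipping, we may take the codewords in $[-B,B]^n$.

Encode the index $a\in[Q]$ as $X_1\sim\mathcal N(a/Q,(Qn)^{-2})$, and leave the other latents at the prior. The KL cost is at most $\frac12+\log(Qn)$. Rounding recovers $a$ with probability $1-o(1)$. Decode to the corresponding codeword, and take $\Sigma=D_1I$. The loss is at most $n(\ell+O(\varepsilon)+o(1))$. Since $\varepsilon$ is arbitrary, uniformly in $m$,

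$$\inf_{\mathcal G_m}\mathcal L_\beta\le n\ell+o(n).$$

**Step 3: Comparison.** Fix $c\in(0,1]$ and take $n$ large. Suppose that $\theta$ and $\pi$ violate the theorem. By Step 2, $\mathcal L_\beta(\theta)\le n\ell+2cn$. Define

$$d_j=\mathbb E\operatorname{Var}(V_j\mid X,V_{<j}),\qquad J_j=I(V_j;X,V_{<j}),$$

$$d_j'=\mathbb E\operatorname{Var}(V_j\mid X_{\pi(j)}),\qquad J_j'=I(V_j;X_{\pi(j)}).$$

Put $\omega_j=\frac12\log(2\pi ed_j)+\beta J_j$. Since $J_j\ge R_1(d_j)$, we have $\omega_j\ge\ell$.

Independence gives $\sum_jJ_j=I(V;X)$. Factoring the decoder density into successive Gaussian conditionals shows that the reconstruction term is at least $\sum_j\frac12\log(2\pi ed_j)$. Hence

$$\mathcal L_\beta(\theta)\ge\sum_j\omega_j+\beta\big(K-I(V;X)\big).$$

Combining this with $I(V;X)-\sum_jJ'_j<cn$ yields

$$\sum_j\Big[(\omega_j-\ell)+(J_j-J_j')+(K_{\pi(j)}-J_j')\Big]\le4cn .$$

All three differences are nonnegative. For some $j$, each is therefore at most $4c$.

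For this $j$, the Shannon lower bound gives

$$\ell+4\ge\omega_j\ge\beta h(V_1)-\frac{\beta-1}2\log(2\pi ed_j).$$

Thus $d_j\ge d_0$, where $d_0>0$ depends only on β and the factor law. Conditional Pinsker gives

$$d_j'-d_j\le2B^2\,I(V_j;X,V_{<j}\mid X_{\pi(j)})=2B^2(J_j-J_j')\le8B^2c .$$

Consequently

$$\tfrac12\log(2\pi ed_j')+\beta K_{\pi(j)}\le\ell+4c\,(1+\beta+B^2/d_0).$$

Fixing the other factors turns $q_{\pi(j)}$ into a scalar Gaussian encoder of $V_j$. Pair it with the decoder mean $x\mapsto\mathbb E[V_j\mid X_{\pi(j)}=x]$ and variance $d_j'$. The left side above is the average loss of these scalar models, so it is at least $\ell^G$. For sufficiently small $c$, this contradicts Step 1. ∎

### D.2 Proof of Proposition 5.2

Put $M=(\Sigma^{-1}+2\lambda\Gamma^\top\Gamma)/\beta$. In factor coordinates, the loss is

$$\tfrac12\log\det(2\pi\Sigma)+\frac\beta2\,\mathbb E\big[(V-f(X))^\top M(V-f(X))\big]+\beta K .$$

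Optimality gives $f(X)=\mathbb E[V\mid X]$. For a disentangled encoder, its $l$-th coordinate is a function $g_l(X_{\pi(l)})$ if $l\in\mathcal A$, and is zero otherwise. Redefine $f$ to have this form everywhere, which does not change the loss. The coordinate errors are independent and centered. Optimality in $\Sigma$ therefore gives $\Sigma=\operatorname{diag}(D_l)$, where $D_l=\mathbb E(V_l-f_l(X))^2>0$.

Let $i=\pi(j)$, and define

$$\epsilon_l(v_l)=v_l-\mathbb E[f_l(X)\mid V_l=v_l],\qquad b(v)=M_{jj}v_j+\sum_{l\ne j}M_{jl}\,\epsilon_l(v_l).$$

With everything else fixed, the unique best choice of $q_i$, ignoring unimodality, is

$$q_i^\dagger(dx\mid v)\propto\exp\big(b(v)g_j(x)-\tfrac12M_{jj}\,g_j(x)^2\big)\,p_i(dx).$$

The resulting loss depends on $(p_i,g_j)$ only through the law of $g_j$ under $p_i$. Representing that law by a monotone function of a Gaussian latent achieves the same loss within $\mathcal M_m$. Hence $q_i=q_i^\dagger$ almost surely.

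Since latent $i$ is informative, $g_j$ is not constant under $p_i$. Different values of $b(v)$ therefore give different posteriors. The posterior depends only on $v_j$, so $b(V)$ is a function of $V_j$. Independence of the factors then forces $M_{jl}\,\epsilon_l(V_l)$ to be constant for every $l\ne j$.

However, $\mathbb E[V_l\,\epsilon_l(V_l)]=D_l>0$ and $\mathbb EV_l=0$, so $\epsilon_l(V_l)$ is not constant. Thus $0=M_{jl}=2\lambda\,\Gamma_j^\top\Gamma_l/\beta$. ∎
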